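# Dimension Thresholds for Individualized Group Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized group learning (iGroup) pools $K$ individuals, each observed $n$ times, to approximate the Bayes estimator for one of them. Its $\sqrt K$ rate is proved for weights that depend on the unknown population. This article asks how close any data-based method can come. We consider the mean of a $[0,1]$-valued statistic, with squared loss, a known likelihood and no exogenous variables. The quantity studied is the *floor*: the worst-case excess risk that remains when the distribution of the data is known exactly. It is at most $v_n=1/\{4(1+\sqrt n)^2\}$, which can be guaranteed without pooling.

In a model with a binary outcome and a nuisance Gaussian polynomial regression on a large finite design, the floor jumps from at most $2^{-n}$ to nearly $v_n$ when the degree passes from $n-1$ to $n$. The largest floor among $d$-dimensional exponential families is exponentially small when $d+1\le n/400$, and equals $v_n$ when $d\ge 3n+2$. Among families whose members have at most $m$ support points, it is $o(1/n)$ exactly when $m=o(n^2)$. For multinomial data with $N$ categories, it is exponentially small exactly when $N=O(n)$, and is asymptotic to $v_n$ when $N/n^{9/2}\to\infty$.

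**Keywords:** Individualized Inference, Empirical Bayes, Exponential Family, Partial Identification, Minimax Regret, Secret Sharing

## 1 Introduction

Many large data sets contain a great number of individuals and only a few measurements of each. The usual remedy for the short records is to borrow information from the population. The ideal way to do so is the Bayes estimator whose prior is the population distribution, and it is natural to hope that this estimator can be learned as more individuals are collected.

The iGroup method of Cai, Chen and Xie (2019) pursues this goal with the number $n$ of observations per individual fixed and the number $K$ of individuals growing. Suppose that each individual has a sufficient and unbiased estimator, as is the case for the mean parameter of an exponential family. Their Theorem 6 shows that, under moment conditions, a weighted average of these estimators is within $O_p(K^{-1/2})$ of the Bayes estimator. The weights involve the unknown prior. In Section 3.3 of that version of the paper, bootstrap weights are asserted to give the rate $K^{-1/(d+2)}$ for a $d$-dimensional parameter. On this account, dimension only slows convergence.

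It is classical that convergence can fail, because for binary data the Bayes estimator is not identified (Robbins, 1956). That failure is very small. Skibinsky (1968) bounded its cost by $2^{-n}$. Li and Yang (2026) found the exact exponential rate, approximately $3.583^{-n}$, and extended the bound $2^{-n}$ to monotone binary regression. In the normal and Poisson means models the prior is identified, and nearly parametric regret is possible for light-tailed priors (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021). Without any model, holding out one observation gives the Bayes estimator based on $n-1$ observations (Johns, 1957; Ignatiadis et al., 2023), which costs $O(n^{-2})$ in regular problems. These results suggest that the obstruction is negligible beside a Bayes risk of order $1/n$.

We show that it can remove the entire worst-case benefit of pooling, even when the likelihood is known, smooth and parametric. We estimate a bounded mean under squared loss, without exogenous variables. In a Gaussian regression model with $n+2$ parameters, we construct populations that generate exactly the same data distribution. When the design has many points, the Bayes estimator in each population is nearly error-free. Yet no data-based method does appreciably better, over all of them, than a rule that ignores the other individuals. The model lies in an exponential family of dimension $3n+2$, and we prove that dimension proportional to $n$ is necessary. We also obtain thresholds for discrete observations.

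Several ingredients come from other fields. Hiding information in the values of a polynomial is due to Shamir (1979), and treating each authorized subset separately is due to Ito, Saito and Nishizeki (1987). Our priors are Riesz products. Their freedom resembles that of densities with finitely many prescribed projections (Gutmann et al., 1991). Identification of random coefficients by deconvolution is standard (Arellano and Bonhomme, 2012). The scale $m\asymp n^2$ also occurs in sample amplification (Axelrod et al., 2020), where part of a sample is used to imitate additional observations. Our upper bounds use a signed version of that idea.

Section 2 defines the floor. Section 3 states the results for three kinds of models, Section 4 gives two examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 General Framework

### 2.1 Problem setup

Let $\mathcal M=\{F_\vartheta\}$ be a known family of distributions on a standard Borel space $\mathcal X$, and let $\varphi:\mathcal X\to[0,1]$ be measurable. Independently for $k=0,\dots,K$, draw
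$$
\vartheta_k\sim\pi,\qquad \mathbf x_k=(x_{k1},\dots,x_{kn})\mid\vartheta_k\sim F_{\vartheta_k}^{\otimes n}.
$$
The *population* $\pi$ is unknown and unrestricted. The parameter of interest is $\theta_k=\int\varphi\,dF_{\vartheta_k}$, with unbiased estimator $\hat\theta_k=n^{-1}\sum_j\varphi(x_{kj})$. Write
$$
Q_\pi=\int F_\vartheta^{\otimes n}\,\pi(d\vartheta),\qquad
\Theta_\pi(\mathbf x_0)=\mathbb E_\pi[\theta_0\mid\mathbf x_0].
$$
Thus $Q_\pi$ is the data distribution, and $\Theta_\pi$ is the target estimator of iGroup. The risk of an estimator $\delta(\mathbf x_0,\dots,\mathbf x_K)$ exceeds the Bayes risk by
$$
R_{np}(\delta,\pi)=\mathbb E_\pi\{\delta-\Theta_\pi(\mathbf x_0)\}^2 .
$$

### 2.2 The floor

The other individuals can reveal no more than $Q_\pi$. We therefore define the *floor*
$$
\rho_n(\mathcal M,\varphi)=\sup_Q\ \inf_{\delta}\ \sup_{\pi:\,Q_\pi=Q}\int(\delta-\Theta_\pi)^2\,dQ .
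$$
Here $Q$ ranges over the possible data distributions, and $\delta$ over functions of $\mathbf x_0$. This is the worst case of what Li and Yang (2026) call the identification regret. Enlarging $\mathcal M$ cannot decrease it. Put
$$
v_n=\frac1{4(1+\sqrt n)^2}.
$$

**Proposition 1.**

(i) For every $K$ and every estimator $\delta$, $\sup_\pi R_{np}(\delta,\pi)\ge\rho_n$.

(ii) The rule $(\sqrt n\,\hat\theta_0+1/2)/(1+\sqrt n)$ has $R_{np}\le v_n$ in every population. Hence $\rho_n\le v_n$.

(iii) Let $\Gamma$ be the supremum of $\|\Theta_\pi-\Theta_{\pi'}\|^2_{L^2(Q_\pi)}$ over pairs with $Q_\pi=Q_{\pi'}$. Then $\Gamma/4\le\rho_n\le\Gamma$.

The rule in (ii) is that of Hodges and Lehmann (1950). It uses individual 0 alone, so a floor of $v_n$ means that pooling gives no improvement in worst-case excess risk. Lower bounds on the floor hold for every $K$. Upper bounds concern identification and do not give rates in $K$.

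## 3 Theoretical Results

### 3.1 Case 1: A binary outcome with a nuisance regression

Fix integers $r\ge0$ and $M\ge n$. An observation is a pair $x=(u,y)$ with $u\in\{1,\dots,2M\}$, and $\varphi(x)=\mathbf 1\{u>M\}$. The family $\mathcal G_{r,M}$ has parameters $\theta\in(0,1)$ and $\beta\in\mathbb R^{r+1}$, with
$$
P(u)=\begin{cases}(1-\theta)/M,&u\le M,\\ \theta/M,&u>M,\end{cases}
\qquad y\mid u\sim N(\beta^{\mathsf T}\mathbf v(u),1),
\tag{1}
$$
where $\mathbf v(u)=(1,u,\dots,u^r)^{\mathsf T}$. The likelihood is the product of a binomial likelihood for $\theta$ and a regression likelihood for $\beta$. Let
$$
\alpha=\prod_{j=0}^{n-1}\Big(1-\frac jM\Big)\ge1-\frac{n(n-1)}{2M}.
$$

**Theorem 1.** Let $M\ge n\ge1$.

(i) If $r\le n-1$, then $\rho_n(\mathcal G_{r,M},\varphi)\le2^{-n}$.

(ii) If $r\ge n$, then $\alpha v_n\le\rho_n(\mathcal G_{r,M},\varphi)\le v_n$.

For $M$ much larger than $n^2$, one nuisance coefficient therefore separates an exponentially small floor from nearly the largest possible one. Part (ii) comes from the following construction, which needs no special distribution of $\theta$.

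**Proposition 2.** Let $r=n\le M$ and $\epsilon>0$. Let $G$ be a distribution with a positive density on $(0,1)$, and let $B_n(G)$ be its Bayes risk for $n$ Bernoulli trials. There are a density $g$ on $\mathbb R^{n+1}$ and populations $\pi_a$, $a\in[0,1]$, with the following properties.

(a) Under each $\pi_a$, $\theta\sim G$. The data distribution $Q$ is the same as when $\theta\sim G$ and $\beta\sim g$ are independent.

(b) Each $\pi_a$ has Bayes risk at most $(1-\alpha)B_n(G)+\epsilon$.

(c) Every function $\delta$ of $\mathbf x_0$ satisfies
$$
\int_0^1\|\delta-\Theta_{\pi_a}\|_{L^2(Q)}^2\,da\ge\alpha B_n(G)-\epsilon .
$$

The same statements hold if the noise variance in (1) is zero.

The data thus look exactly as though the regression were irrelevant to $\theta$. In fact, any $n$ distinct design points carry a linear combination of the responses whose fractional part nearly determines $\theta$. Reading it requires the phase $a$, which the data do not reveal.

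### 3.2 Case 2: Exponential families

Consider families with densities proportional to $\exp\{\eta^{\mathsf T}T(x)\}$, where $T(x)\in\mathbb R^d$, with respect to a $\sigma$-finite measure. Let $\rho^{\exp}_{n,d}$ be the supremum of the floor over all such families and all $\varphi$.

**Theorem 2.** Let $n,d\ge1$.

(i) If $d+1\le n/400$, then
$$
\tfrac14e^{-2n}\le\rho^{\exp}_{n,d}\le\tfrac2n e^{-n/1000}.
$$

(ii) If $d\ge3n+2$, then $\rho^{\exp}_{n,d}=v_n$.

Both lower bounds hold when $\varphi$ is required to be a coordinate of $T$.

Part (i) needs no bound on $T$, on the natural parameter or on the size of the sample space. In part (ii), the sample mean of $T$ is sufficient and unbiased for the mean parameter, one coordinate of which is $\theta$. This is the structure assumed in the iGroup consistency theorem.

### 3.3 Case 3: Discrete observations

Let $\rho^{\rm supp}_{n,m}$ be the supremum of the floor over all $\varphi$ and all families whose members have at most $m$ support points. The support may differ between individuals.

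**Theorem 3.** For $n,m\ge2$, put $\lambda=n^2/(n+m)$. Then
$$
v_ne^{-10\lambda}\le\rho^{\rm supp}_{n,m}\le\tfrac2n e^{-\lambda/108}.
$$
As $n\to\infty$, $\rho^{\rm supp}_{n,m}=o(1/n)$ if and only if $m=o(n^2)$. Moreover, $\rho^{\rm supp}_{n,m}/v_n\to1$ if $m/n^2\to\infty$.

Now suppose that all individuals share a known set of $N\ge2$ categories. Let $\rho^{\rm mult}_{n,N}$ be the supremum over $\varphi$ of the floor for the family of all distributions on that set.

**Theorem 4.** Let $n\to\infty$ and $N=N_n$.

(i) $\limsup n^{-1}\log\rho^{\rm mult}_{n,N}<0$ if and only if $N=O(n)$.

(ii) If $N=o(n^2)$, then $\rho^{\rm mult}_{n,N}=o(1/n)$.

(iii) If $N/n^{9/2}\to\infty$, then $\rho^{\rm mult}_{n,N}/v_n\to1$.

Proposition 2 uses continuous responses, so parts (i) and (iii) need separate constructions over finite fields. Table 1 collects the results.

| Model | Floor exponentially small in $n$ | Floor asymptotic to $v_n$ |
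|---|---|---|
| Regression (1), $M/n^2\to\infty$ | $r\le n-1$ | $r\ge n$ |
| Worst exponential family | $d+1\le n/400$ | $d\ge3n+2$ |
| Worst family with $m$ support points | $m=O(n)$ | $m/n^2\to\infty$ |
| Multinomial, worst $\varphi$ | $N=O(n)$ | $N/n^{9/2}\to\infty$ |

*Table 1: Sufficient conditions for the two extreme regimes.*

## 4 Examples

### 4.1 Exact and estimated iGroup weights

In model (1), let $p(\mathbf x\mid\vartheta)$ be the likelihood with respect to counting and Lebesgue measure, and let $q$ be the density of $Q_\pi$. By sufficiency, the exact iGroup weight can be written as
$$
w_k=\frac{\int p(\mathbf x_k\mid\vartheta)\,p(\mathbf x_0\mid\vartheta)\,\pi(d\vartheta)}{q(\mathbf x_k)\,q(\mathbf x_0)} .
$$
Since $p\le1$, we have $w_k\le1/q(\mathbf x_0)$. For $k\ge1$, we also have $\mathbb E[w_k\mid\mathbf x_0]=1$ and $\mathbb E[w_k\hat\theta_k\mid\mathbf x_0]=\Theta_\pi(\mathbf x_0)$. The central limit theorem gives, in every population,
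$$
\frac{\sum_kw_k\hat\theta_k}{\sum_kw_k}=\Theta_\pi(\mathbf x_0)+O_p(K^{-1/2}).
$$

Now take $r=n$ and any sequence of data-based estimators $\delta_K$, such as iGroup with bootstrap weights. We may truncate them to $[0,1]$. Apply Proposition 2 with $G={\rm Beta}(\sqrt n/2,\sqrt n/2)$, for which $B_n(G)=v_n$. Jensen's inequality and the reverse Fatou lemma give a phase $a$, not depending on $K$, such that
$$
\limsup_{K\to\infty}R_{np}(\delta_K,\pi_a)\ge\alpha v_n-\epsilon .
$$
Hence no way of estimating the weights is consistent throughout this model.

For $n=20$ and $M=2000$, the floor is below $10^{-6}$ at degree 19 and above $0.0075$ at degree 20. The rule that uses no other individual guarantees $v_{20}<0.0084$.

### 4.2 One observation per individual

The mechanism of Proposition 2 is easiest to see for $n=M=r=1$ and uniform $\theta$. The posterior distribution functions after a failure and a success are $G_0(\theta)=1-(1-\theta)^2$ and $G_1(\theta)=\theta^2$. Let $\mu_0,\mu_1$ be the two regression means. Given $\theta$, arrange that
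$$
c\mu_t\approx G_t(\theta)+a\pmod 1,\qquad t=0,1,
$$
where $c$ is small enough that the noise hardly affects $cy$.

An individual with outcome $t$ displays only $\mu_t$. Among such individuals $G_t(\theta)$ is uniform, so the displayed phase is uniform whatever $a$ is. Someone who knows $a$ can nevertheless invert $G_t$ and approximately recover $\theta$. The general construction does this for all designs of size $n$ at once, using only $n+1$ coefficients.

## 5 Conclusion and Discussion

Sufficiency and unbiasedness make the exact iGroup weights work, but they do not make those weights learnable. For a bounded mean, the unidentified part of the target is exponentially small in every exponential family of dimension at most a small multiple of $n$. From dimension $3n+2$ on, it can account for an arbitrarily large fraction of the minimax risk of an isolated individual. These are worst-case statements. Restrictions on the population, or informative exogenous variables, may restore identification.

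Two gaps remain. Theorem 2 gives the order of the critical dimension but not its constant. Theorem 4 locates the end of exponential decay for multinomial data, but places the emergence of a floor of order $1/n$ only between the scales $n^2$ and $n^{9/2}$.

## Appendix

We omit the index 0 of the target individual. For two populations with a common data distribution $Q$, we write $\Delta=\Theta_\pi-\Theta_{\pi'}$ and use $\|\cdot\|_p$ for the norm of $L^p(Q)$. By the definition of conditional expectation,
$$
\|\Delta\|_1=\sup_{|\psi|\le1}\int\theta\,F_\vartheta^{\otimes n}(\psi)\,d(\pi-\pi').
\tag{2}
$$
For a signed measure, $\|\cdot\|$ denotes total variation mass, so that a probability measure has norm one.

### Proof of Proposition 1

(i) On the set $\{\pi:Q_\pi=Q\}$, the function $\mathbb E_\pi[\delta\mid\mathbf x_0]$ does not depend on $\pi$. By Jensen's inequality, its excess risk is at most that of $\delta$.

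(ii) Given $\vartheta$, the risk of the rule is
$$
\frac{\operatorname{Var}_\vartheta\varphi+(\theta-1/2)^2}{(1+\sqrt n)^2}\le v_n,
$$
because $\operatorname{Var}_\vartheta\varphi\le\theta(1-\theta)$. For Bernoulli data equality holds, and the rule is the posterior mean under $G={\rm Beta}(\sqrt n/2,\sqrt n/2)$. Thus $B_n(G)=v_n$ for this $G$.

(iii) The lower bound is the triangle inequality. For the upper bound, take $\delta=\Theta_{\pi'}$ for any $\pi'$ with $Q_{\pi'}=Q$. ∎

### Proof of Proposition 2

Let $G_t$ be the posterior distribution function of $\theta$ under $G$ after $t$ successes in $n$ trials. It is a continuous increasing bijection of $[0,1]$. Let $\mathcal U$ be the collection of $n$-element subsets of $\{1,\dots,2M\}$, and let $t(U)$ count the elements of $U$ that exceed $M$.

For $|A|\le n$, put $V_A={\rm span}\{\mathbf v(u):u\in A\}$. Any $n+1$ of the vectors $\mathbf v(u)$ are linearly independent, so
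$$
V_U\not\subset V_A\qquad\text{whenever }U\in\mathcal U,\ |A|\le n,\ U\ne A.
\tag{3}
$$

**Step 1: frequencies.** Fix an integer $L\ge1$. Choose vectors $\omega_U\in V_U$, $U\in\mathcal U$, such that
$$
\sum_Uj_U\omega_U\notin V_A
\tag{4}
$$
for every $A$ with $|A|\le n$ and every $(j_U)\in\{-L,\dots,L\}^{\mathcal U}$ that has $j_U\ne0$ for some $U\ne A$. By (3), each of these finitely many requirements excludes a proper subspace of $\prod_UV_U$. Hence such a choice exists.

Write $\omega_U=\sum_{u\in U}c_{U,u}\mathbf v(u)$. A common rescaling preserves (4), so we may assume that $\sum_uc_{U,u}^2\le1/L$ for every $U$.

Let $\kappa>0$ be the smallest distance between a vector in (4) and the corresponding space $V_A$. Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$. Choose a probability density $g$ whose transform
$$
\hat g(\xi)=\int\mathrm e(\xi^{\mathsf T}\beta)g(\beta)\,d\beta
$$
vanishes for $|\xi|\ge\kappa$. A product of suitably dilated densities proportional to $(\sin x/x)^2$ has this property.

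**Step 2: populations.** Let
$$
\mathcal K(x)=\sum_{|j|\le L}\Big(1-\frac{|j|}{L+1}\Big)\mathrm e(jx)
$$
be the Fejér kernel. It is a probability density on $\mathbb R/\mathbb Z$ that concentrates at zero as $L\to\infty$. Define
$$
g_{\theta,a}(\beta)=g(\beta)\prod_{U\in\mathcal U}\mathcal K\big(\omega_U^{\mathsf T}\beta-G_{t(U)}(\theta)-a\big).
$$
Expanding the product expresses $\hat g_{\theta,a}(\xi)$ as a linear combination of the numbers $\hat g(\xi+\sum_Uj_U\omega_U)$. If $\xi\in V_A$, every term with $j_U\ne0$ for some $U\ne A$ vanishes. Therefore, on $V_A$, the transform of $g_{\theta,a}$ agrees with that of
$$
\begin{cases}
g(\beta),&|A|<n,\\
g(\beta)\,\mathcal K\big(\omega_A^{\mathsf T}\beta-G_{t(A)}(\theta)-a\big),&|A|=n.
\end{cases}
\tag{5}
$$
Taking $A=\emptyset$ shows that $g_{\theta,a}$ is a probability density. For general $A$, uniqueness of Fourier transforms shows that $(\beta^{\mathsf T}\mathbf v(u))_{u\in A}$ has the same law under $g_{\theta,a}$ as under (5).

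Under $\pi_a$, draw $\theta\sim G$ and then $\beta\sim g_{\theta,a}$. Under $\pi_*$, draw $\theta\sim G$ and $\beta\sim g$ independently.

**Step 3: the data distribution.** The design $\mathbf u=(u_1,\dots,u_n)$ depends on the parameter only through $\theta$, so its law is the same in all these populations. Condition on a design with $t$ successes. Then $\theta\sim G_t$, and the law of $\beta$ given $\theta$ is unchanged.

Let $\boldsymbol\mu=(\beta^{\mathsf T}\mathbf v(u_j))_{j\le n}$, and let $\Lambda_{\mathbf u}$ be its law when $\beta\sim g$. If the design has a repeated point, (5) shows that the conditional law of $(\theta,\boldsymbol\mu)$ under $\pi_a$ is $G_t\otimes\Lambda_{\mathbf u}$. Otherwise it is
$$
\mathcal K\big(\mathbf c^{\mathsf T}\boldsymbol\mu-G_t(\theta)-a\big)\,G_t(d\theta)\,\Lambda_{\mathbf u}(d\boldsymbol\mu),
\tag{6}
$$
where $\mathbf c=(c_{U,u_j})_{j\le n}$ and $U=\{u_1,\dots,u_n\}$.

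When $\theta\sim G_t$, the variable $G_t(\theta)$ is uniform. Integrating (6) over $\theta$ therefore leaves $\Lambda_{\mathbf u}$. Since $\mathbf y$ is $\boldsymbol\mu$ plus independent noise, this proves (a).

Integrating (6) over $a$ instead leaves $G_t\otimes\Lambda_{\mathbf u}$. Hence the law of $(\theta,\mathbf u,\mathbf y)$ under $\pi_*$ is the average over $a$ of its laws under $\pi_a$.

**Step 4: recovering $\theta$.** For a design with distinct points, put
$$
\tilde\theta_a=G_t^{-1}\big(\operatorname{frac}(\mathbf c^{\mathsf T}\mathbf y-a)\big).
$$
Under (6), the variable $\zeta=\mathbf c^{\mathsf T}\boldsymbol\mu-G_t(\theta)-a$, taken modulo one, has density $\mathcal K$. Moreover,
$$
\mathbf c^{\mathsf T}\mathbf y-a\equiv G_t(\theta)+\zeta+Z\pmod 1,
$$
where $Z$ is centered normal with variance at most $1/L$. In the noiseless model $Z=0$.

Fix $\eta\in(0,1/2)$. Suppose that $\zeta+Z$ is within $\eta$ of an integer and that $G_t(\theta)\in(\eta,1-\eta)$. Then $|\tilde\theta_a-\theta|$ is at most the modulus of continuity of $G_t^{-1}$ at $\eta$. These conditions fail with probability at most $2\eta+o(1)$ as $L\to\infty$, uniformly in $a$ and the design. There are only finitely many values of $t$. Taking $\eta$ small and then $L$ large gives
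$$
\mathbb E_{\pi_a}[(\tilde\theta_a-\theta)^2\mid\mathbf u]\le\epsilon
\tag{7}
$$
for every $a$ and every design with distinct points. The posterior mean satisfies the same bound.

**Step 5: the risks.** Let $E$ be the event that $u_1,\dots,u_n$ are distinct modulo $M$. It has probability $\alpha$ and is independent of $(\theta,t)$. Using $\tilde\theta_a$ on $E$, and the mean of $G_t$ off $E$, proves (b).

For (c), orthogonality and (7) give
$$
\|\delta-\Theta_{\pi_a}\|_2^2\ge\mathbb E_{\pi_a}[(\delta-\Theta_{\pi_a})^2\mathbf 1_E]\ge\mathbb E_{\pi_a}[(\delta-\theta)^2\mathbf 1_E]-\epsilon .
$$
By Step 3, the last expectation averages over $a$ to $\mathbb E_{\pi_*}[(\delta-\theta)^2\mathbf 1_E]$. Under $\pi_*$, the posterior of $\theta$ given all the data is $G_t$. The average is therefore at least $\alpha B_n(G)$. ∎

### Proof of Theorem 1

Part (ii) follows from Propositions 1 and 2 with $G={\rm Beta}(\sqrt n/2,\sqrt n/2)$. If $r>n$, set the additional coefficients to zero.

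For (i), fix $t\in\{0,\dots,n\}$. Since $M\ge n$, there is a design of $n$ distinct points with $t$ successes. Its design matrix has full column rank. The restriction of $Q_\pi$ to this design is obtained from the finite measure
$$
M^{-n}\int_\theta\theta^t(1-\theta)^{n-t}\,\pi(d\theta,d\beta)
$$
by an injective linear map followed by Gaussian convolution. It therefore determines that measure. Letting $t$ vary, we find that $Q_\pi$ determines $\int P(\theta)f(\beta)\,d\pi$ for every polynomial $P$ of degree at most $n$ and every bounded measurable $f$.

For $|\psi|\le1$, conditioning on the binary outcomes gives
$$
\theta F_\vartheta^{\otimes n}(\psi)=\sum_{\mathbf b\in\{0,1\}^n}\theta^{|\mathbf b|+1}(1-\theta)^{n-|\mathbf b|}\psi_{\mathbf b}(\beta),\qquad|\psi_{\mathbf b}|\le1.
$$
Let $C$ be the monic Chebyshev polynomial of degree $n+1$ on $[0,1]$, whose supremum norm is $2^{-2n-1}$. Each polynomial in the sum equals $\pm C$ plus a polynomial of degree at most $n$. The lower-degree parts cancel in (2), so
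$$
\|\Delta\|_1\le2\cdot2^n\cdot2^{-2n-1}=2^{-n}.
$$
Since $|\Delta|\le1$, Proposition 1(iii) completes the proof. ∎

### Two lemmas

The first lemma shows that even a crude estimate of an individual's distribution bounds the floor.

**Lemma 1.** Let $n=h+s$ with $h\ge n/2$ and $s\ge1$. Let $\hat F$ be a measure of uniformly bounded mass that depends measurably on $h$ observations. If $\mathbb E_F\|F-\hat F\|^{2s}\le\varepsilon$ for all $F\in\mathcal M$, then
$$
\rho_n(\mathcal M,\varphi)\le2\varepsilon^{1/3}/n .
$$

*Proof.* Let $\bar\varphi(\mathbf z)$ be the average of $\varphi$ over $\mathbf z\in\mathcal X^h$, and let $\theta(F)=\int\varphi\,dF$. For $|\psi|\le1$, define
$$
\Phi(F)=\int\{\theta(F)-\bar\varphi(\mathbf z)\}\int\psi(\mathbf z,\mathbf z')\,(F-\hat F_{\mathbf z})^{\otimes s}(d\mathbf z')\,F^{\otimes h}(d\mathbf z).
$$
Expand the $s+1$ differences. One term is $\theta(F)F^{\otimes n}(\psi)$. Every other term is the integral of a fixed bounded function against $F^{\otimes j}$ for some $j\le n$. Such a term has the same mean under $\pi$ and $\pi'$ whenever $Q_\pi=Q_{\pi'}$. We may thus replace the integrand in (2) by $\Phi$.

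By the Cauchy–Schwarz inequality, $|\Phi|\le\sqrt{\varepsilon/(4h)}$. Hence $\|\Delta\|_1\le\sqrt{2\varepsilon/n}$.

The second and fourth central moments of $\varphi$ are at most $1/4$, so
$$
\mathbb E(\hat\theta-\theta)^4\le\frac{n/4+3n(n-1)/16}{n^4}\le\frac1{4n^2}.
$$
By Jensen's inequality, the same bound holds for $\|\Theta_\pi-\hat\theta\|_4^4$ and $\|\Theta_{\pi'}-\hat\theta\|_4^4$. Thus $\|\Delta\|_4\le\sqrt{2/n}$. Hölder's inequality gives
$$
\|\Delta\|_2^2\le\|\Delta\|_1^{2/3}\|\Delta\|_4^{4/3}\le2\varepsilon^{1/3}/n .
$$
Now apply Proposition 1(iii). ∎

The second lemma is a weak form of the known binomial bound (Li and Yang, 2026), included for completeness.

**Lemma 2.** For the Bernoulli family with $\varphi(x)=x$, we have $\rho_n\ge e^{-2n}/4$.

*Proof.* Take points $t_0<\dots<t_{n+1}$ in $(0,1)$ with common spacing $\eta$. Put mass $2^{-n}\binom{n+1}j$ at $t_j$, using even $j$ for $\pi$ and odd $j$ for $\pi'$.

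Integration against $\pi-\pi'$ is $\pm2^{-n}$ times a finite difference of order $n+1$. Hence $Q_\pi=Q_{\pi'}$, and each of the $2^n$ outcomes contributes $2^{-n}(n+1)!\,\eta^{n+1}$ to $\|\Delta\|_1$. As $\eta\uparrow1/(n+1)$, the total tends to
$$
\frac{n!}{(n+1)^n}=\prod_{j=1}^n(1+1/j)^{-j}\ge e^{-n}.
\tag{8}
$$
Apply Proposition 1(iii). ∎

### Proof of Theorem 2

(ii) Take $r=n$ in (1), and use the product of counting measure and $N(0,1)$ as the base measure. The log density is
$$
\varphi(x)\log\frac\theta{1-\theta}+y\,\beta^{\mathsf T}\mathbf v(u)-\frac12\{\beta^{\mathsf T}\mathbf v(u)\}^2+\log\frac{1-\theta}M .
$$
So $\mathcal G_{n,M}$ lies in the exponential family with statistic
$$
T=(\varphi,\ y,yu,\dots,yu^n,\ u,u^2,\dots,u^{2n})\in\mathbb R^{3n+2}.
$$
Let $M\to\infty$ in Theorem 1(ii), and use Proposition 1(ii). For larger $d$, append constant coordinates to $T$.

(i) The lower bound is Lemma 2. For the upper bound, we apply Lemma 1 to the minimum distance estimator of Yatracos (1985). Put $s=\lfloor n/50\rfloor$ and $h=n-s$. Since $n\ge400(d+1)\ge800$, we have
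$$
s\ge n/54,\qquad h\ge49s,\qquad h\ge392(d+1).
$$

Choose a countable subfamily $\{F_i\}$ that is dense in total variation, with densities $f_i$. Let $\mathcal B$ consist of the sets $\{f_i>f_j\}$ and their complements. By density, any two members of the family satisfy
$$
\|F-F'\|=2\sup_{B\in\mathcal B}|F(B)-F'(B)|.
$$

Let $P_h$ be the empirical measure of $h$ observations from $F$, and put $D=\sup_{B\in\mathcal B}|P_h(B)-F(B)|$. For $\eta>0$, let $\hat F$ be the first $F_i$ that minimizes $\sup_{B\in\mathcal B}|F_i(B)-P_h(B)|$ to within $\eta$. The triangle inequality gives $\|F-\hat F\|\le4D+2\eta$.

We now use standard empirical process bounds (see Devroye and Lugosi, 2001). The sets in $\mathcal B$ are inverse images under $T$ of halfspaces, so $\mathcal B$ has VC dimension at most $d+1$. By Sauer's lemma, it has at most $S=\{eh/(d+1)\}^{d+1}$ traces on $h$ points. Thus
$$
\frac{\log S}h\le\frac{\log(392e)}{392}<\frac1{50}.
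$$
Because $\mathcal B$ is closed under complements, the absolute value in $D$ can be dropped. Let $\sigma_j$ be independent uniform signs. Symmetrization and the maximal inequality for $S$ sub-Gaussian variables give
$$
\mathbb ED\le\frac2h\,\mathbb E\sup_{B\in\mathcal B}\sum_{j\le h}\sigma_j\{\mathbf 1_B(x_j)-\tfrac12\}\le\sqrt{\frac{2\log S}h}\le\frac15 .
$$

Changing one observation changes $D$ by at most $1/h$. The bounded differences inequality therefore gives $\mathbb Ee^{t(D-\mathbb ED)}\le e^{t^2/(8h)}$. Using $x\le e^{x-1}$ and $t=8s$, we obtain
$$
\mathbb E\|F-\hat F\|^{2s}\le\exp\Big(4s\eta-\frac{2s}5+\frac{8s^2}h\Big)\le e^{4s\eta-s/5}.
$$
Apply Lemma 1 and let $\eta\downarrow0$. This yields $\rho_n\le(2/n)e^{-s/15}\le(2/n)e^{-n/1000}$. ∎

### Proof of Theorem 3

**Upper bound.** Put $h=\lceil n/2\rceil$, $s=\lfloor n/2\rfloor$ and $\gamma=1/\{8(n+m)\}$. Define
$$
\hat F_j=\gamma\sum_{i\le j}\delta_{x_i},\qquad Z_j=\|F-\hat F_j\|,
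$$
where $\delta_x$ is the point mass at $x$. Then $Z_0=1$.

Call step $j$ good if $F\{x_j\}\ge\hat F_{j-1}\{x_j\}+\gamma$. A good step decreases $Z$ by $\gamma$, and any step increases it by at most $\gamma$. Given the past, the probability of a bad step is at most
$$
\sum_{x\in{\rm supp}F}\big(\hat F_{j-1}\{x\}+\gamma\big)\le\gamma(h+m)\le\frac18 .
$$
With $t=2s\gamma\le1/8$, it follows that
$$
\mathbb E\big[e^{2s(Z_j-Z_{j-1})}\mid x_1,\dots,x_{j-1}\big]\le e^{-t}\Big(1+\frac{e^{2t}-1}8\Big)\le e^{-t/2}.
$$
Since $hs\ge2n^2/9$, we obtain
$$
\mathbb EZ_h^{2s}\le\mathbb Ee^{2s(Z_h-1)}\le e^{-hs\gamma}\le e^{-\lambda/36}.
$$
Lemma 1 gives the upper bound.

**Lower bound.** If $m<4n$, then $\lambda>n/5$. Lemma 2 gives a floor of at least $e^{-2n}/4\ge v_ne^{-10\lambda}$.

If $m\ge4n$, use the noiseless version of Proposition 2 with $M=\lfloor m/2\rfloor$. Each distribution has $2M\le m$ support points, so the floor is at least $\alpha v_n$. Here $M\ge2n$ and $M\ge(n+m)/3$. The inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ gives $\alpha\ge e^{-n^2/M}\ge e^{-3\lambda}$.

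The asymptotic statements follow from these bounds and Proposition 1(ii). ∎

### Proof of Theorem 4

We have $\rho^{\rm mult}_{n,N}\le\rho^{\rm supp}_{n,N}$. Theorem 3 therefore proves (ii), and also the exponential decay in (i) when $N=O(n)$.

**The converse in (i).** By passing to a subsequence, it suffices to show that $n^{-1}\log\rho^{\rm mult}_{n,N}\to0$ when $N/n\to\infty$.

Fix $k\ge2$. Write $n=k_1+\dots+k_b$ with $b=\lceil n/k\rceil$ and $1\le k_i\le k$, and put $k_0=1$. Let $\mathbb F$ be a field of characteristic two with $k^2\le|\mathbb F|<2k^2$. Let $\chi:\mathbb F\to\{-1,1\}$ be a nontrivial additive character.

The categories form $b+1$ blocks. Block 0 is $\{0,1\}$, and every other block is a copy of $\mathbb F^2$. There are $O(n)$ categories, hence at most $N$ for large $n$.

An individual has a uniform bit $B$ and uniform polynomials $P_i$ over $\mathbb F$ of degree less than $k_i$, for $i=1,\dots,b$. These are all independent. An observation selects block $i$ with probability $k_i/(n+1)$. In block 0 it displays $B$. In block $i\ge1$ it displays $(u,P_i(u))$ for a uniform $u\in\mathbb F$. Let $\varphi$ indicate category 1 of block 0, so that $\theta=B/(n+1)$.

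Give block 0 the sign $(-1)^B$. Give block $i\ge1$ the sign $\chi(c_i)$, where $c_i$ is the coefficient of $u^{k_i-1}$ in $P_i$. Obtain $\pi$ and $\pi'$ by conditioning the product of the signs to be $1$ and $-1$, respectively.

Among $n$ observations, some block $i$ is seen fewer than $k_i$ times, because $\sum_{i\ge0}k_i=n+1$. Before conditioning, the signs are independent given the data, and the sign of that block is uniform. The product of the signs is thus independent of the data, and $Q_\pi=Q_{\pi'}$.

Let $E$ be the event that every block $i\ge1$ displays $k_i$ distinct points. On $E$, the data determine the signs of these blocks. They then determine $B$, with opposite values under $\pi$ and $\pi'$. Hence $|\Delta|=1/(n+1)$ on $E$.

Given the block counts $k_1,\dots,k_b$, each block has distinct points with probability at least $1/2$. By (8) and the inequality $j!\le e\sqrt j\,(j/e)^j$,
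$$
P(E)\ge\frac{n!}{(n+1)^n}\prod_{i=1}^b\frac{k_i^{k_i}}{2\,k_i!}\ge(2e\sqrt k)^{-b}.
$$
Proposition 1(iii) now gives
$$
\liminf n^{-1}\log\rho^{\rm mult}_{n,N}\ge-k^{-1}\log(2e\sqrt k).
$$
Let $k\to\infty$.

**Part (iii).** By Bertrand's postulate, there are odd primes $\ell=\ell_n$ with $2\ell^9\le N$ and $\ell/\sqrt n\to\infty$. Let $\mathbb F$ be the field with $\ell^5$ elements, and let $\tau:\mathbb F\to\mathbb Z/\ell\mathbb Z$ be a nonzero linear map. The $2\ell^9$ categories are the pairs $(u,y)\in\mathbb F^2$ with $\tau(u)=\pm1$. Put $\varphi=\mathbf 1\{\tau(u)=1\}$.

An individual has an integer $J$ and a polynomial $P$ over $\mathbb F$. Set
$$
\Pr(J=j)\propto e^{-j^2/(2n)}\cosh^n(j/n),\qquad\theta=f(J),\qquad f(x)=\frac{1+\tanh(x/n)}2 .
$$
This is a lattice version of the Gaussian mixture representation of the critical Curie–Weiss model (Ellis and Newman, 1978). An observation draws a sign $\sigma$, equal to $1$ with probability $\theta$. It then draws $u$ uniformly from $\tau^{-1}(\sigma)$ and displays $(u,P(u))$.

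Let $S$ be the sum of the $n$ signs. The joint probability of $J=j$ and a given sign sequence is proportional to
$$
e^{S^2/(2n)}e^{-(j-S)^2/(2n)}.
\tag{9}
$$
Hence $\xi=J-S$ is independent of $\mathbf u=(u_1,\dots,u_n)$. Its law on $\mathbb Z$ is proportional to $e^{-\xi^2/(2n)}$, and in particular is symmetric.

Let $R$ be a uniform polynomial of degree at most $n-2$, independent of everything else. Define two populations by
$$
\begin{aligned}
\pi:&\quad P(u)=cu^{n-1}+R(u),&&c\text{ uniform on }\tau^{-1}(J),\\
\pi':&\quad P(u)=2u^n+cu^{n-1}+R(u),&&c\text{ uniform on }\tau^{-1}(-J).
\end{aligned}
$$
If the design has at most $n-1$ distinct points, the values of $P$ at those points are independent and uniform in both populations.

On the event $E$ that the design points are distinct, interpolate the responses by a polynomial of degree at most $n-1$. Let $H$ be the image under $\tau$ of its coefficient of $u^{n-1}$. The interpolant is $P$ under $\pi$, and $P-2\prod_i(u-u_i)$ under $\pi'$. Therefore, modulo $\ell$,
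$$
H\equiv J=S+\xi\ \text{ under }\pi,\qquad H\equiv2S-J=S-\xi\ \text{ under }\pi'.
$$
In both cases, given $(\mathbf u,J)$, the responses are uniform subject to this value of $H$. The symmetry of $\xi$ shows that $Q_\pi=Q_{\pi'}$. It also shows that, for data generated under $\pi$,
$$
\Delta=\mathbb E[f(S+\xi)-f(S-\xi)\mid\mathbf u,\ \xi\bmod\ell]\qquad\text{on }E.
\tag{10}
$$

It remains to evaluate (10). The Chernoff exponent for an average of uniform signs is at least $x^2/2+x^4/12$ at $x$. By (9), the law of $S$ is that of a sum of uniform signs, tilted by $e^{S^2/(2n)}$. The normalizing constant is at least one. Thus
$$
\Pr(|S|>\eta n)\le(n+1)e^{-n\eta^4/12},
$$
and $S/n\to0$ in probability. Riemann sums give $\mathbb E\xi^2/n\to1$ and $\mathbb E\xi^4=O(n^2)$.

By the mean value theorem,
$$
f(S+\xi)-f(S-\xi)=\frac\xi n\operatorname{sech}^2\zeta\qquad\text{for some }|\zeta|\le\frac{|S|+|\xi|}n .
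$$
The left side therefore differs from $\xi/n$ by $o(n^{-1/2})$ in $L^2$.

Let $\xi'$ be the residue of $\xi$ modulo $\ell$ in $(-\ell/2,\ell/2)$. Since $|\xi-\xi'|\le2|\xi|\mathbf 1\{|\xi|>\ell/2\}$ and $\ell/\sqrt n\to\infty$, we have $\xi-\xi'=o(\sqrt n)$ in $L^2$. The variable $\xi'$ is measurable with respect to the conditioning in (10), and conditional expectation contracts $L^2$. Hence $(\Delta-\xi/n)\mathbf 1_E=o(n^{-1/2})$ in $L^2$.

Finally, $E$ is independent of $\xi$, and $\Pr(E^c)\le\binom n2\ell^{-4}\to0$. Consequently $\|\Delta\|_2^2\ge(1-o(1))/n$. Proposition 1 gives
$$
\frac{1-o(1)}{4n}\le\rho^{\rm mult}_{n,N}\le v_n,
$$
which proves (iii). ∎
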